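\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\newcommand{\T}{^{\sf T}}
\newcommand{\Id}{\mathbf I}
\newcommand{\ii}{\mathbf i}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cS}{\mathcal S}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Reverse Kron Reduction of Multi-phase Radial Networks\\ with Unknown Shunts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-phase radial network with hidden nodes is observed through the Kron reduction of its admittance matrix. Low showed how to invert this reduction when there are no shunts and all lines are of one type. We allow arbitrary lossy lines and an unknown passive shunt, such as line charging or a constant-impedance load, at every node. We assume exact data, a measured root, and that each hidden node feeds at least two lines carrying all of its phases. The Kron reduction then always determines the topology, and it determines the admittance matrix up to a change of basis at each hidden node. If each shunt is known to satisfy as many independent real linear equations as it has phases, then for almost all line admittances a polynomial-time algorithm recovers the admittance matrix exactly. When the shunts are known to be zero, it does so for all line admittances. The number of equations cannot be lowered: in a three-phase network with six connected hidden nodes of degree 3, two equations per node leave a continuum of solutions for almost all parameter values.
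\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and summary}

Most junctions of a distribution feeder carry no meter. Voltage and current phasors at the metered nodes therefore do not reveal the admittance matrix $Y$ directly. They reveal its Kron reduction
\[
\bar Y \ = \ Y_{11}-Y_{12}Y_{22}^{-1}Y_{21},
\]
where the indices 1 and 2 stand for the measured and the hidden nodes. Low \cite{Low} proved that $Y$ can be reconstructed from $\bar Y$ for a three-phase tree whose hidden nodes have degree at least 3, under three further hypotheses. All line admittances are positive multiples of a single matrix, there are no shunt admittances, and hidden nodes draw no current.

Real feeders mix conductor types, their cables have charging capacitance, and unmetered nodes may serve loads or capacitor banks. Shunts change the problem in an essential way. The block rows of $Y$ no longer sum to zero, and effective impedances no longer add along paths. The exact reconstruction methods reviewed in Section \ref{sec:prior} depend on one of these two facts. In this paper we ask what $\bar Y$ determines when every node has an unknown shunt, and how much must be known about the shunts in order to recover all of $Y$.

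\paragraph{Summary.}
Nodes may have different numbers of phases. Throughout, lines are lossy and shunts are passive (Assumption \ref{as:passive}). The root is measured, and each hidden node feeds at least two lines that carry all of its phases (Assumption \ref{as:hidden}). For a purely three-phase network this is the degree condition of \cite{Low}. We prove four results.
\begin{enumerate}
\item \emph{Topology} (Theorem \ref{thm:topology}). For all such lines and shunts, $\bar Y$ determines the tree and the phases of the hidden nodes. It determines $Y$ up to a change of basis at each hidden node, which we call a gauge. Algorithm 1 computes these in polynomial time.

\item \emph{Admittances} (Theorems \ref{thm:exact} and \ref{thm:generic}). The shunt of a $d$-phase node has $d(d+1)$ real parameters. Suppose it is known to satisfy $d$ independent real linear equations, of any kind. Then Algorithm 2 removes the gauge and returns $Y$, for almost all line admittances and for all values of the shunts. The condition on the lines is explicit and can be checked from $\bar Y$. It always holds when the shunts are known to be zero, so the theorem of \cite{Low} follows without uniform lines.

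\item \emph{Unknown equations} (Theorem \ref{thm:list}). If all nodes have $d$ phases, it is enough to know that each shunt satisfies one of finitely many systems of $d$ independent equations. For almost all line admittances $Y$ is still unique. Here we claim no polynomial-time algorithm.

\item \emph{Optimality} (Theorem \ref{thm:lower} and Corollary \ref{cor:sharp}). Suppose all nodes have $d$ phases and the tree contains more than $(d-1)(d+2)/2$ connected hidden nodes of degree 3. With at most $d-1$ equations per node, whichever they are, almost every network shares its Kron reduction with a continuum of others.
\end{enumerate}
For three phases the threshold is 3 equations on 12 parameters. Two standard models meet it exactly: arbitrary line charging together with unbalanced wye-connected impedance loads, and arbitrary line charging together with unbalanced delta-connected impedance loads. Once shunts are present, uniform lines are a degenerate case in which uniqueness can fail (Example \ref{ex:uniform}). All results concern an exactly known $\bar Y$. We do not analyze noise.

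\paragraph{Organization and notation.}
Section \ref{sec:problem} sets up the model, and Section \ref{sec:structure} describes the blocks of partial Kron reductions. Section \ref{sec:topology} recovers the topology and Section \ref{sec:admittances} the admittances. Section \ref{sec:limits} contains the negative results.

We write $\Sym_d$ for the space of complex symmetric $d\times d$ matrices, $\Id$ for an identity matrix, $\mathbf 1$ for a vector of ones, and $\ii=\sqrt{-1}$. For a block matrix $X$, the block in position $(j,k)$ is $X[j,k]$, and $X[A,B]$ is the submatrix on node sets $A$ and $B$. A property holds for \emph{generic} values of a complex parameter if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts. It then holds almost everywhere.

\subsection{Prior work}\label{sec:prior}

\noindent\emph{Inverting Kron reduction.}
Single-phase trees are reconstructed from their Kron reduction in \cite{Yuan} and, for positive real weights, in \cite{GR}. The closest work is \cite{Low}. From it we take the plan of undoing the node-by-node reduction of \cite{DB} one step at a time, and the test that recognizes siblings by proportional block columns. That test is proved in \cite[Theorem 6]{Low} for uniform lines without shunts. Our Theorem \ref{thm:sibling} needs neither hypothesis. Our reversal step differs from that of \cite{Low}, which uses zero row sums.

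\smallskip\noindent\emph{Effective impedances.}
In a tree without shunts, effective impedance is additive along paths, so the recursive grouping algorithm of \cite{Choi} applies. This approach is taken in \cite{Park,Moffat,Li}, and three-phase networks are considered in \cite{Li,Fang}. Additivity is also known for positive definite matrix weights; see \cite[Section 1.4]{BBG}. The shunt-free three-phase case of our results can be derived along these lines too, so we do not regard that case as the main contribution.

\smallskip\noindent\emph{Shunts and missing phases.}
Admittance models with these features, and their invertibility, are studied in \cite{BG,KP}. Lemma \ref{lem:nonsingular} is of this standard kind. Identification of multi-phase networks from measurements at all nodes is treated in \cite{Ardakanian,Bariya,Rin}. Inverse problems for matrix-valued conductivities and potentials on a given graph are studied in \cite{GV}. We know of no earlier theorem that recovers the topology, lines and shunts of a multi-phase tree with hidden nodes, or that finds how many constraints on the shunts this requires.

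\smallskip\noindent\emph{Latent trees and gauges.}
Section \ref{sec:topology} parallels the theory of latent tree models. There a hidden variable is reconstructed from three observed ones \cite{PT}, quartets are resolved by spectral tests \cite{Anand}, and hidden vectors are defined only up to a change of basis. The scalar gauge is a discrete form of the transformation that prevents the separation of diffusion from absorption in optical tomography \cite{AL}. The main new step here is the removal of the gauge. It combines the symmetry of the line admittances with a few equations on the shunts.

\section{Network identification problem}\label{sec:problem}

\subsection{Admittance matrix $Y$}

Let $G=(N,E)$ be a tree with root $0$. Node $j$ has a nonempty set of phases $\Phi_j$, and we call $d_j:=|\Phi_j|$ its \emph{size}. In applications $d_j\le3$. The proofs work for any sizes, and operation counts treat the sizes as bounded. A node $j\ne0$ has a parent $p(j)$, and $\Phi_j\subseteq\Phi_{p(j)}$. Let $P_j$ be the $d_j\times d_{p(j)}$ matrix that selects the phases $\Phi_j$.

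The line from $j$ to $p(j)$ carries the phases $\Phi_j$ and has series admittance $y_j\in\Sym_{d_j}$. Node $j$ has a shunt admittance $s_j\in\Sym_{d_j}$. This is the total of the charging admittances of the incident lines and of all constant-impedance devices at $j$. With the convention $y_0:=0$, the nonzero blocks of $Y$ are
\begin{equation}\label{eq:Y}
Y[j,p(j)]=Y[p(j),j]\T=-y_jP_j,
\qquad
Y[j,j]=s_j+y_j+\sum_{c:\,p(c)=j}P_c\T y_cP_c .
\end{equation}
Given the tree and the phases, knowing $Y$ is the same as knowing all $y_j$ and $s_j$.

\begin{assumption}[Passivity]\label{as:passive}
$\re y_j\succ0$ for all $j\neq0$, and $\re s_j\succeq0$ for all $j$.
\end{assumption}

The real part of a complex symmetric matrix is its Hermitian part. Hence the impedance $z_j:=y_j^{-1}$ exists for $j\ne0$.

\begin{lemma}\label{lem:nonsingular}
Under Assumption \ref{as:passive}, $Y[B,B]$ is nonsingular for every nonempty $B\subseteq N\setminus\{0\}$.
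\end{lemma}

\begin{proof}
Extend a null vector of $Y[B,B]$ by zeros to a vector $V$ on $N$. Then
\[
0=\re\left(V^{\sf H}YV\right)=\sum_{j\ne0}(V_j-P_jV_{p(j)})^{\sf H}(\re y_j)(V_j-P_jV_{p(j)})+\sum_jV_j^{\sf H}(\re s_j)V_j .
\]
So $V_j=P_jV_{p(j)}$ for all $j\ne0$. Since $V_0=0$, we get $V=0$.
\end{proof}

\subsection{Hidden nodes and Kron reduction $\bar Y$}

Partition $N$ into a set $M$ of measured nodes and a set $H$ of hidden nodes. A hidden node draws current only through its shunt, which is already part of $Y$. The measured voltages and injections then satisfy $I_M=\bar YV_M$ with
\[
\bar Y:=Y[M,M]-Y[M,H]\,Y[H,H]^{-1}\,Y[H,M].
\]
A child $j$ of $h$ is \emph{full} if $\Phi_j=\Phi_h$. Let $F(h)$ be the set of full children of $h$.

\begin{assumption}[Hidden nodes]\label{as:hidden}
The root is measured, and $|F(h)|\ge2$ for every $h\in H$.
\end{assumption}

\begin{remark}[Assumption \ref{as:hidden}]
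If all nodes have the same phases, any measured node can serve as the root, and the assumption says that hidden nodes have degree at least 3.

With missing phases, degree 3 is not enough even without shunts. Let a hidden node $h$ join two three-phase lines and a lateral on phase 1. The phase-2 current is the same in the two three-phase lines. Moving a small impedance $\diag(0,\epsilon,0)$ from one to the other changes only the phase-2 voltage at $h$, and leaves $\bar Y$ unchanged.
\qed
\end{remark}

\subsection{Admittance matrix identification}

A \emph{gauge} is a nonsingular block-diagonal matrix $\Gamma=\diag(\Gamma_j,\,j\in N)$ with $\Gamma_j=\Id$ for $j\in M$. The matrices $Y$ and $\Gamma\T Y\Gamma$ have the same Kron reduction. To tell them apart we will use partial information about the shunts.

\begin{definition}[Shunt type]\label{def:type}
A \emph{shunt type} for node $j$ is a real linear subspace $\cS_j\subseteq\Sym_{d_j}$ that is spanned by its passive members, i.e., those with $\re s\succeq0$. Its \emph{number of equations} is the real codimension $k_j:=d_j(d_j+1)-\dim_{\mathbb R}\cS_j$.
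\end{definition}

The spanning requirement loses nothing, because any subspace can be replaced by the span of its passive members. It makes $k_j$ count also the equations that passivity implies.

\begin{example}[Three-phase shunt types]\label{ex:types}
In the table, ``charging'' stands for any lossless shunt, including capacitor banks and reactors. Loads are constant impedances and may be unbalanced.
\begin{center}
\begin{tabular}{llc}
\toprule
Devices at node $j$ & Equations of $\cS_j$ & $k_j$\\
\midrule
none & $s=0$ & 12\\
charging & $\re s=0$ & 6\\
grounded wye load & $s$ is diagonal & 6\\
charging and grounded wye load & $\re s$ is diagonal & 3\\
charging and delta load & $(\re s)\mathbf 1=0$ & 3\\
unrestricted & none & 0\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\paragraph{Network identification problem.}
We are given $\bar Y$, the root, and the phases of the measured nodes. The first task is to find the hidden nodes, their phases and the tree. The second task is to find $Y$, given in addition types $\cS_j$ with $s_j\in\cS_j$. The first task uses no types, so they may be assigned node by node once the tree is known. Networks that differ only in the names of their hidden nodes are regarded as equal.

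\section{Graph structure of partial Kron reductions}\label{sec:structure}

The matrix $\Gamma\T Y\Gamma$ need not have the form \eqref{eq:Y}. We therefore work in a larger class that is closed under gauges. Fix a tree and phases that satisfy Assumption \ref{as:hidden}.

\begin{definition}[Tree matrix]
A complex symmetric block matrix $Y$ is a \emph{tree matrix} if
\begin{enumerate}
\item $Y[j,k]=0$ whenever $j\neq k$ are not adjacent in $G$;
\item $\rank Y[j,k]=\min(d_j,d_k)$ whenever $j,k$ are adjacent in $G$;
\item $Y[B,B]$ is nonsingular for every nonempty $B\subseteq H$.
\end{enumerate}
\end{definition}

By Lemma \ref{lem:nonsingular}, an admittance matrix that satisfies Assumption \ref{as:passive} is a tree matrix.

Let $Y$ be a tree matrix and $M\subseteq A\subseteq N$. Write $Y^A$ for the Kron reduction of $Y$ onto $A$, so that $Y^M=\bar Y$ and $Y^N=Y$. If $B=A\cup D$ with $D$ nonempty and disjoint from $A$, then $Y^B[D,D]$ is nonsingular and
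\begin{equation}\label{eq:quotient}
Y^A=Y^B[A,A]-Y^B[A,D]\,Y^B[D,D]^{-1}\,Y^B[D,A]
\end{equation}
(see Section \ref{sec:appendix}). Two distinct nodes of $A$ are \emph{linked in $A$} if the path between them in $G$ has no interior node in $A$. Every node $v$ on the path from $j$ to $k$ is equal to, or an ancestor of, $j$ or $k$. Hence
\begin{equation}\label{eq:size}
d_v\ge\min(d_j,d_k).
\end{equation}

\begin{lemma}[Blocks of $Y^A$]\label{lem:blocks}
Let $j\ne k$ be nodes of $A$.
\begin{enumerate}
\item If $j,k$ are not linked in $A$, then $Y^A[j,k]=0$. If they are adjacent in $G$, then $Y^A[j,k]=Y[j,k]$.
\item Suppose $j,k$ are linked in $A$, both have size at least $\delta$, and all nodes outside $A$ have size at most $\delta$. Then $\rank Y^A[j,k]\ge\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $Y[N\setminus A,N\setminus A]$ is block diagonal with respect to the connected components of $G-A$. So $Y^A[j,k]=Y[j,k]$ unless one component is adjacent to both $j$ and $k$. In a tree this happens only if $j,k$ are linked and not adjacent. This proves part 1, and also part 2 for adjacent nodes.

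Now let $j,k$ be linked through the interior nodes $v_1,\dots,v_r$, where $r\geq1$. Put $B=A\cup\{v_1\}$. By part 1 and \eqref{eq:quotient},
\[
Y^A[j,k]=-Y[j,v_1]\,Y^B[v_1,v_1]^{-1}\,Y^B[v_1,k].
\]
Induction on $r$ gives
\[
Y^A[j,k]=Y[j,v_1]\,R_1\,Y[v_1,v_2]\,R_2\cdots R_r\,Y[v_r,k]
\]
with nonsingular $R_1,\dots,R_r$. By \eqref{eq:size}, every $v_t$ has size $\delta$. So the first factor has full column rank $\delta$, the last has full row rank $\delta$, and the others are nonsingular. The product has rank $\delta$.
\end{proof}

Suppose $A\ne N$, and from now on let
\begin{equation}\label{eq:delta}
\delta:=\max\{d_v: v\notin A\}.
\end{equation}
Call a node \emph{large} if its size is at least $\delta$. Call two distinct nodes of $A$ \emph{siblings} if both have size $\delta$ and they are adjacent in $G$ to a common node outside $A$. By \eqref{eq:size}, that node has size $\delta$.

\begin{lemma}[Branches]\label{lem:branch}
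A pair of siblings exists. Every large node $v\notin A$ has at least three large neighbors. Through each of them there is a path from $v$ to a large node of $A$ that has no interior node in $A$.
\end{lemma}

\begin{proof}
Take a large node outside $A$ that is farthest from the root. Its full children lie in $A$, and any two of them are siblings.

The parent and the full children of $v$ are large, and there are at least three of these by Assumption \ref{as:hidden}. A walk through large nodes can therefore be continued without backtracking as long as it stays outside $A$. Since $G$ is a finite tree, the walk reaches $A$.
\end{proof}

\section{Identification of topology}\label{sec:topology}

\subsection{Sibling nodes}

Let $Y$ be a tree matrix, $M\subseteq A\subsetneq N$ and $X:=Y^A$. The \emph{graph of $X$} joins distinct $j,k\in A$ when $X[j,k]\ne0$. Let $Q(i,j)$ be the set of common neighbors of $i$ and $j$ in this graph.

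\begin{theorem}[Sibling test]\label{thm:sibling}
Two distinct nodes $i,j\in A$ of size $\delta$ are siblings if and only if
\begin{equation}\label{eq:test}
X[i,j]\ne0,\qquad Q(i,j)\ne\emptyset,\qquad X[k,j]=X[k,i]\,\gamma\ \text{ for all }k\in Q(i,j)
\end{equation}
for some $\gamma\in\mathbb C^{\delta\times\delta}$. In that case $\gamma$ is unique and $Q(i,j)$ contains a large node.
\end{theorem}

\begin{proof}
Let $i,j$ be siblings with common neighbor $h\notin A$. Put $B=A\cup\{h\}$, $\alpha=Y^B[h,h]$, and $b_k=Y^B[k,h]$ for $k\in A$. By Lemma \ref{lem:blocks}, $b_i=Y[i,h]$ and $b_j=Y[j,h]$ are nonsingular, and $Y^B[j,i]=0$. So \eqref{eq:quotient} gives
\begin{equation}\label{eq:ji}
X[j,i]=-b_j\alpha^{-1}b_i\T ,
\end{equation}
which is nonsingular.

Consider $k\in A\setminus\{i,j\}$. If the path from $k$ to $h$ passes through $i$, then $b_k=0$ and $X[k,j]=0$, so $k\notin Q(i,j)$. The same holds with $i$ and $j$ interchanged. Otherwise $h$ is interior to the paths from $k$ to $i$ and from $k$ to $j$, and
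\begin{equation}\label{eq:ki}
X[k,i]=-b_k\alpha^{-1}b_i\T,\qquad X[k,j]=-b_k\alpha^{-1}b_j\T .
\end{equation}
It follows that
\begin{equation}\label{eq:Q}
Q(i,j)=\{k\in A\setminus\{i,j\}: b_k\ne0\}
\end{equation}
and that \eqref{eq:ki} holds for all $k\in Q(i,j)$. Thus the last condition in \eqref{eq:test} holds with $\gamma=(b_i\T)^{-1}b_j\T$.

Apply Lemma \ref{lem:branch} to a large neighbor of $h$ other than $i$ and $j$. It gives a large $k\in A\setminus\{i,j\}$ that is linked to $h$ in $B$. By Lemma \ref{lem:blocks}, $b_k$ has rank $\delta$. Hence $k\in Q(i,j)$, and $X[k,i]$ has full column rank, which makes $\gamma$ unique.

Conversely, assume \eqref{eq:test}. Then $i,j$ are linked in $A$, and some third node is linked to both. So $i,j$ are not adjacent in $G$, since otherwise the path from the third node to one of them would pass through the other. Let $u$ be the neighbor of $i$, and $v$ the neighbor of $j$, on the path from $i$ to $j$. Both lie outside $A$ and have size $\delta$. We must show that $u=v$.

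Suppose $u\neq v$. By Lemma \ref{lem:branch} we can leave the path at $u$ and reach a large node $k\in A$ without meeting $A$ earlier. In the same way we can leave it at $v$ and reach a large node $l\in A$. Both $k$ and $l$ are linked to $i$ and $j$ in $A$. So they belong to $Q(i,j)$ by Lemma \ref{lem:blocks}.

Now put $D=\{u,v\}$ and $B=A\cup D$. In $B$, no two of $i,j,k,l$ are linked. The nodes $i,k$ are linked to $u$ but not to $v$, and the nodes $j,l$ are linked to $v$ but not to $u$. By \eqref{eq:quotient},
\[
\begin{bmatrix}X[k,i]&X[k,j]\\X[l,i]&X[l,j]\end{bmatrix}
=-\begin{bmatrix}Y^B[k,u]&0\\0&Y^B[l,v]\end{bmatrix}
Y^B[D,D]^{-1}
\begin{bmatrix}Y[u,i]&0\\0&Y[v,j]\end{bmatrix}.
\]
The first factor on the right has full column rank $2\delta$ by Lemma \ref{lem:blocks}, and the other two are nonsingular. So the left side has rank $2\delta$. But by \eqref{eq:test} its second block column is its first block column times $\gamma$, so its rank is at most $\delta$. This contradiction proves $u=v$.
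\end{proof}

\subsection{Reverse Kron reduction (Algorithm 1)}

Each iteration restores one hidden node. The basis at that node is not observable, so the algorithm chooses one.

\paragraph{Algorithm 1: reverse Kron reduction up to a gauge.}
\begin{itemize}
\item[] \textbf{Given}: $\bar Y$ and the sizes of the measured nodes.
\item[] \textbf{Initialize}: $A:=M$ and $X:=\bar Y$.
\item[] \textbf{Iterate} while the graph of $X$ contains a triangle:
\begin{enumerate}
\item Let $\delta$ be the largest value of $\min(d_i,d_j,d_k)$ over its triangles $\{i,j,k\}$.
\item Find nodes $i,j$ of size $\delta$ and a matrix $\gamma$ that satisfy \eqref{eq:test}.
\item Define $\alpha$ and the block column $b=(b_k,\,k\in A)$ by
\begin{equation}\label{eq:step}
\alpha:=-X[j,i]^{-1}\gamma\T,\qquad
b_k:=\begin{cases}-\Id & k=i,\\ X[k,i]\,\alpha & k\in Q(i,j)\cup\{j\},\\ 0&\text{otherwise.}\end{cases}
\end{equation}
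\item Add a new node of size $\delta$ to $A$, and replace $X$ by
$\begin{bmatrix}X+b\alpha^{-1}b\T&b\\ b\T&\alpha\end{bmatrix}$.
\end{enumerate}
\item[] \textbf{Return}: $\hat Y:=X$.
\end{itemize}

\begin{theorem}[Topology and gauge]\label{thm:topology}
Suppose Assumptions \ref{as:passive} and \ref{as:hidden} hold.
\begin{enumerate}
\item Algorithm 1 stops after $|H|$ iterations and $O(|N|^4)$ arithmetic operations and zero tests. Up to the names of the hidden nodes, it returns $\hat Y=\Gamma\T Y\Gamma$ for some gauge $\Gamma$.
\item The tree and all phase sets are determined by $\bar Y$, the root and the measured phases.
\item Two networks that satisfy the assumptions, with the same root and measured phases, have the same Kron reduction if and only if their admittance matrices differ by a gauge.
\end{enumerate}
\end{theorem}

\begin{proof}
We show by induction that the added nodes can be identified with hidden nodes in such a way that $X=\tilde Y^A$, where $\tilde Y=\Gamma\T Y\Gamma$ for some gauge. This is true initially. If $A=N$, the graph of $X$ is the tree $G$ and the algorithm stops.

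Suppose $A\neq N$. The three nodes of a triangle in the graph of $X$ are pairwise linked, and two of them are not adjacent in $G$. By \eqref{eq:size}, their smallest size is at most the number \eqref{eq:delta}. By Lemma \ref{lem:branch} and Theorem \ref{thm:sibling}, some triangle attains this number. So the iteration is executed, Step 1 computes \eqref{eq:delta}, and Step 2 finds siblings $i,j$. Let $h\notin A$ be their common neighbor.

A change of gauge at $h$ does not affect $\tilde Y^A$. Since $\tilde Y[i,h]$ is nonsingular, we may therefore assume $\tilde Y[i,h]=-\Id$. Let $\alpha$ and $b_k$ be the blocks of $\tilde Y^{A\cup\{h\}}$ as in the proof of Theorem \ref{thm:sibling}. Then $b_i=-\Id$ and $\gamma=-b_j\T$. By \eqref{eq:ji} and \eqref{eq:ki}, $X[k,i]=b_k\alpha^{-1}$ for $k\in Q(i,j)\cup\{j\}$. Together with \eqref{eq:Q}, this shows that $\alpha$ and $b$ are given by \eqref{eq:step}. By \eqref{eq:quotient}, Step 4 produces $\tilde Y^{A\cup\{h\}}$. This completes the induction. An iteration inspects $O(|N|^3)$ triples of nodes, and part 1 follows.

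The graph of $\hat Y$ is $G$, and its block sizes are the $d_j$. A hidden node has a child of its own size and has the same phases as that child. So the phases can be read off from the leaves upward. This proves part 2.

A run of Algorithm 1 on $\bar Y$ is valid for every network with that Kron reduction. All their admittance matrices thus differ from the same $\hat Y$ by gauges. Since gauges form a group and preserve the Kron reduction, part 3 follows.
\end{proof}

\section{Identification of admittances}\label{sec:admittances}

\subsection{Removing the gauge (Algorithm 2)}

The tree and the phases are now known. Suppose that $s_j\in\cS_j$ for given types $\cS_j$. A wrong basis at a hidden node distorts the lines to its children, and hence the apparent shunts of those children. The following condition says that the types detect every such distortion.

\begin{assumption}[Transversal lines]\label{as:trans}
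For every hidden node $h$,
\begin{equation}\label{eq:trans}
\bigcap_{j\in F(h)}z_j\cS_j=\{0\}.
\end{equation}
Equivalently, $U=0$ is the only $U\in\mathbb C^{d_h\times d_h}$ with $y_jU\in\cS_j$ for all $j\in F(h)$.
\end{assumption}

Note that $y_jU\in\cS_j$ requires $y_jU$ to be symmetric, in addition to the $k_j$ equations of the type.

\paragraph{Algorithm 2: removal of the gauge.}
\begin{itemize}
\item[] \textbf{Given}: $\hat Y$ from Algorithm 1, the tree, the phases and the types.
\item[] \textbf{Iterate} over the hidden nodes $h$, taking descendants before their ancestors:
\begin{enumerate}
\item For each $j\in F(h)$, put $w_j:=\hat Y[j,j]+\sum_{c:\,p(c)=j}P_c\T\hat Y[c,j]$.
\item Solve the following real linear system for $R\in\mathbb C^{d_h\times d_h}$:
\begin{equation}\label{eq:fix}
w_j+\hat Y[j,h]\,R\in\cS_j,\qquad j\in F(h).
\end{equation}
\item Multiply block column $h$ of $\hat Y$ on the right by $R$, and block row $h$ on the left by $R\T$.
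\end{enumerate}
\item[] \textbf{Return}: $\hat Y$.
\end{itemize}

\begin{theorem}[Exact recovery]\label{thm:exact}
Suppose Assumptions \ref{as:passive}--\ref{as:trans} hold and $s_j\in\cS_j$ for all $j$. Then Algorithms 1 and 2 compute $Y$ from $\bar Y$ in $O(|N|^4)$ operations. No other network that satisfies Assumptions \ref{as:passive} and \ref{as:hidden}, and has shunts of these types, has the same Kron reduction.
\end{theorem}

\begin{proof}
We show by induction that $\hat Y=\Gamma\T Y\Gamma$ for a gauge with $\Gamma_j=\Id$ at all nodes already processed. Initially this is Theorem \ref{thm:topology}. When $h$ is reached, $\Gamma_j=\Id$ at every strict descendant $j$ of $h$. For $j\in F(h)$, \eqref{eq:Y} then gives $w_j=s_j+y_j$ and $\hat Y[j,h]=-y_j\Gamma_h$. Therefore
\[
w_j+\hat Y[j,h]R=s_j+y_j(\Id-\Gamma_hR).
\]
Since $s_j\in\cS_j$, the system \eqref{eq:fix} says that $\Id-\Gamma_hR$ lies in the intersection \eqref{eq:trans}. Its only solution is $R=\Gamma_h^{-1}$, and Step 3 replaces $\Gamma_h$ by $\Id$. At the end $\hat Y=Y$. The cost is dominated by Algorithm 1.

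Let $Y'$ be the admittance matrix of a network as in the last sentence of the theorem, with Kron reduction $\bar Y$. By Theorem \ref{thm:topology} it differs from $Y$ by a gauge, so Algorithm 2 started at $\hat Y=Y'$ returns $Y$. In that run $R=\Id$ solves every system \eqref{eq:fix}, because $w_j+Y'[j,h]$ is the shunt of $Y'$ at $j$. So the run changes nothing, and $Y'=Y$.
\end{proof}

\begin{remark}[Assumption \ref{as:trans}]\label{rem:trans}
By the proof, the assumption holds exactly when each of the successive systems \eqref{eq:fix} has a unique solution. So Algorithm 2 verifies it from the data. The assumption does not involve the values of the shunts. It does not involve line lengths either, since $z_j\cS_j$ is unchanged when $z_j$ is multiplied by a positive number. Two cases are explicit.
\begin{enumerate}
\item Condition \eqref{eq:trans} holds if $\cS_j=\{0\}$ for some $j\in F(h)$. In particular, networks without shunts are recovered for \emph{all} line admittances that satisfy Assumption \ref{as:passive}. This contains the theorem of \cite{Low}.
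\item Let $i,j\in F(h)$ have the lossless type $\re s=0$, and write $z=r+\ii x$ with $r,x$ real. Here $r\succ0$ by Assumption \ref{as:passive}. If $z_iB_i=z_jB_j$ with real $B_i,B_j$, then $(x_ir_i^{-1}-x_jr_j^{-1})\,r_iB_i=0$. So \eqref{eq:trans} holds whenever $x_ir_i^{-1}-x_jr_j^{-1}$ is nonsingular. For one phase this means that the two lines have different $x/r$ ratios. \qed
\end{enumerate}
\end{remark}

\subsection{One equation per phase}

We next show that \eqref{eq:trans} holds for generic lines as soon as the types have enough equations. The types themselves need not be generic. The matrices $B_1,B_2$ in the lemma are needed only in Section \ref{sec:list}.

\begin{lemma}\label{lem:generic}
Let $\cS_1,\cS_2$ be real subspaces of $\Sym_d$ with codimensions $k_1,k_2$.
\begin{enumerate}
\item Suppose $k_1+k_2\ge2d$, and let $B_1,B_2\in\mathbb C^{d\times d}$ be nonsingular. For generic $y_1,y_2\in\Sym_d$, the conditions $B_1y_1U\in\cS_1$ and $B_2y_2U\in\cS_2$ imply $U=0$.
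\item Suppose $k_1,k_2\ge1$. For generic $y_1,y_2,y_3\in\Sym_d$, the conditions $y_1U\in\cS_1$, $y_2U\in\cS_2$ and $y_3U\in\Sym_d$ imply $U=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a real linear map depends polynomially on a parameter and is injective for one value, then one of its maximal minors is a nonzero polynomial, and the map is generically injective. For part 1 it therefore suffices to find one good pair $(y_1,y_2)$. This pair need not be passive.

\smallskip\noindent\emph{Part 1 with $B_1=B_2=\Id$.}
By enlarging the subspaces we may assume $k_1+k_2=2d$. For $c=1,2$ write
\[
\cS_c=\{S\in\Sym_d:\re L_c(S)=0\},
\]
where $L_c:\Sym_d\to\mathbb C^{k_c}$ is complex linear and $\re L_c$ maps onto $\mathbb R^{k_c}$. We look for a pair of the form
\[
y_1=WW\T,\qquad y_2=W\Lambda W\T .
\]
Here $W$ is nonsingular with columns $u_1,\dots,u_d$, and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ has distinct complex entries.

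Suppose $y_cU\in\cS_c$ for $c=1,2$. Then $y_1U=WSW\T$ with $S$ symmetric, and $y_2U=W\Lambda SW\T$ is symmetric too. So $S$ commutes with $\Lambda$, and $S=\diag(t_1,\dots,t_d)$. Put $\xi_a=L_1(u_au_a\T)$ and $\eta_a=L_2(u_au_a\T)$. The equations of the two subspaces become
\begin{equation}\label{eq:square}
\begin{bmatrix}
\xi_1&\bar\xi_1&\cdots&\xi_d&\bar\xi_d\\
\lambda_1\eta_1&\bar\lambda_1\bar\eta_1&\cdots&\lambda_d\eta_d&\bar\lambda_d\bar\eta_d
\end{bmatrix}
(t_1,\bar t_1,\dots,t_d,\bar t_d)\T=0,
\end{equation}
where bars denote complex conjugates. It is enough to make this $2d\times2d$ matrix nonsingular.

Expand its determinant along the last $k_2$ rows. Different choices of $k_2$ columns give different monomials in $\lambda_1,\bar\lambda_1,\dots,\lambda_d,\bar\lambda_d$. The monomial of the last $k_2$ columns has coefficient $\pm\Delta_1\Delta_2$. Here $\Delta_1$ is the determinant of the first $k_1$ of the vectors $\xi_1,\bar\xi_1,\dots,\xi_d,\bar\xi_d$, and $\Delta_2$ is the determinant of the last $k_2$ of the vectors $\eta_1,\bar\eta_1,\dots,\eta_d,\bar\eta_d$. An empty determinant is 1.

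We claim that neither $\Delta_c$ vanishes identically in $W$. It is a polynomial in the $u_a$ and $\bar u_a$, and to test whether it vanishes identically we may treat these as independent variables. Let $\mathcal R$ be the range of $L_c$. The matrices $uu\T$ span $\Sym_d$. So the unbarred columns of $\Delta_c$ range independently over a spanning set of $\mathcal R$, and the barred columns over a spanning set of $\bar{\mathcal R}$. The numbers of barred and unbarred columns differ by at most one. By multilinearity, it suffices to find a basis of $\mathbb C^{k_c}$ with these numbers of vectors from $\bar{\mathcal R}$ and $\mathcal R$.

The space $\mathcal R+\bar{\mathcal R}$ contains $\mathbb R^{k_c}$, so it equals $\mathbb C^{k_c}$. Let $\rho=\dim_{\mathbb C}\mathcal R$. There is thus a basis made of $2\rho-k_c$ vectors of $\mathcal R\cap\bar{\mathcal R}$, another $k_c-\rho$ vectors of $\mathcal R$, and another $k_c-\rho$ vectors of $\bar{\mathcal R}$. We have $k_c-\rho\le\lfloor k_c/2\rfloor$, and each vector of the intersection can be counted on either side. So the required numbers can be met, and the claim follows.

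Choose $W$ with $\Delta_1\Delta_2\det W\ne0$. The determinant in \eqref{eq:square} is then a nonzero polynomial in $\lambda,\bar\lambda$. Choose distinct $\lambda_a$ at which it does not vanish. This gives a good pair.

\smallskip\noindent\emph{Part 1 in general.}
By the case just proved there is a pair $(y_1^\circ,y_2^\circ)$ of nonsingular matrices that is good for $B_1=B_2=\Id$. Every complex square matrix is a product of two symmetric matrices (Section \ref{sec:appendix}). So there are nonsingular $y_1,y_2\in\Sym_d$ with
\[
y_2y_1^{-1}=B_2^{-1}y_2^\circ(y_1^\circ)^{-1}B_1 .
\]
With $R:=(y_1^\circ)^{-1}B_1y_1$ we have $B_cy_c=y_c^\circ R$ for $c=1,2$. The conditions $B_cy_cU\in\cS_c$ then give $RU=0$, so $U=0$.

\smallskip\noindent\emph{Part 2.}
Take $y_1=\Id$, $y_2=\diag(1,\dots,d)$ and $y_3=\mathbf 1\mathbf 1\T$. The symmetry of $y_1U$, $y_2U$ and $y_3U$ forces $U$ in turn to be symmetric, diagonal and scalar. So the map that sends $U$ to the skew-symmetric parts of these three products is generically injective on $\mathbb C^{d\times d}/\mathbb C\Id$. It remains to exclude $U=t\Id$ with $t\ne0$.

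For $c=1,2$ choose a nonzero complex linear functional $\ell_c$ with $\re\ell_c=0$ on $\cS_c$. Generically $\ell_1(y_1)$ and $\ell_2(y_2)$ are linearly independent over $\mathbb R$. Then $\re(t\,\ell_1(y_1))=\re(t\,\ell_2(y_2))=0$ implies $t=0$.
\end{proof}

\begin{theorem}[One equation per phase]\label{thm:generic}
Fix a tree and phases that satisfy Assumption \ref{as:hidden}, and fix shunt types with $k_j\ge d_j$ for all $j$. Then Assumption \ref{as:trans} holds for generic line admittances. Hence, for almost all lines with $\re y_j\succ0$, Algorithms 1 and 2 recover $Y$ for every choice of passive shunts $s_j\in\cS_j$.

The same conclusions hold under the weaker hypothesis that each hidden node $h$ satisfies one of the following:
\begin{enumerate}
\item $k_i+k_j\ge2d_h$ for two distinct $i,j\in F(h)$;
\item $|F(h)|\ge3$, and $k_i,k_j\ge1$ for two distinct $i,j\in F(h)$.
\end{enumerate}
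\end{theorem}

\begin{proof}
By Lemma \ref{lem:generic}, condition \eqref{eq:trans} holds generically at each of the finitely many hidden nodes. It does not involve the shunts. Now apply Theorem \ref{thm:exact}.
\end{proof}

\subsection{Unknown shunt types}\label{sec:list}

One may not know whether the load at a hidden node is wye- or delta-connected. With three equations per node, the system \eqref{eq:fix} at a three-phase node with two children is square, so a wrong guess need not show up there. We prove that it almost surely shows up higher in the tree.

\begin{theorem}[Finite list of types]\label{thm:list}
Let all nodes have the same $d$ phases, and let $\mathcal L$ be a finite list of shunt types, each with at least $d$ equations. Fix a tree that satisfies Assumption \ref{as:hidden}, and passive shunts that each belong to some type in $\mathcal L$. For almost all lines with $\re y_j\succ0$, the Kron reduction determines $Y$ among all networks that satisfy Assumptions \ref{as:passive} and \ref{as:hidden} and whose shunts each belong to some type in $\mathcal L$.
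\end{theorem}

\begin{proof}
By Theorem \ref{thm:topology}, a competing network has admittance matrix $\Gamma\T Y\Gamma$ for a gauge $\Gamma$. Its shunts are the block row sums
\begin{equation}\label{eq:sigma}
\sigma_j=\Gamma_j\T\Big(s_j\Gamma_j+y_j(\Gamma_j-\Gamma_{p(j)})+\sum_{c:\,p(c)=j}y_c(\Gamma_j-\Gamma_c)\Big),
\end{equation}
where the middle term is absent for $j=0$. There are finitely many ways to assign a type $\cS_j'\in\mathcal L$ to every node, so we may fix one. Call $\Gamma$ \emph{feasible at $j$} if $\sigma_j\in\cS_j'$. We show that for almost all lines no gauge $\Gamma\ne\Id$ is feasible at all nodes. The sets below are semialgebraic, hence measurable, so Fubini's theorem applies.

\smallskip\noindent\emph{Step 1: each subtree has at most one candidate.}
Let $D(v)$ be the set of strict descendants of $v$, and put $\theta_v:=(y_j,\,j\in D(v))$. Let $\mathcal G_v$ be the set of gauges on $\{v\}\cup D(v)$ that are feasible at every node of $D(v)$. By \eqref{eq:sigma}, it depends on the lines only through $\theta_v$. We claim that $|\mathcal G_v|\le1$ for almost all $\theta_v$.

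A node without children is measured, and the claim is clear for it. For any other $v$, assume the claim for its children $c$, and fix values of the $\theta_c$ for which every $|\mathcal G_c|\le1$. If some $\mathcal G_c$ is empty, so is $\mathcal G_v$. Otherwise the blocks of a member of $\mathcal G_v$ on $D(v)$ are determined, and they do not depend on the $y_c$. If $v$ is measured, we are done. If $v$ is hidden, take two children $i,j$. By \eqref{eq:sigma}, the difference $U$ of two possible values of $\Gamma_v$ satisfies
\[
\Gamma_i\T y_iU\in\cS_i',\qquad \Gamma_j\T y_jU\in\cS_j'.
\]
By Lemma \ref{lem:generic}, this forces $U=0$ for almost all $(y_i,y_j)$. The claim follows by Fubini's theorem.

\smallskip\noindent\emph{Step 2: a nontrivial candidate is rejected.}
If $\Gamma\ne\Id$, some node $c\ne0$ has $\Gamma_c\neq\Id$ while all its strict ancestors have identity blocks. Fix $c$ and put $v=p(c)$. We show that the lines for which such a gauge is feasible at all nodes form a null set.

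Fix all line admittances except $y_c$. By Step 1 we may assume that $|\mathcal G_{c'}|\le1$ for every child $c'$ of $v$. The blocks $\Gamma_{c'}$ of a feasible gauge are then determined independently of $y_c$. Feasibility at $v$ reads
\[
y_c(\Id-\Gamma_c)+s_v+\sum_{c'\ne c}y_{c'}(\Id-\Gamma_{c'})\in\cS_v' .
\]
This is a real affine condition on $y_c$. If it held on a set of positive measure, then $y(\Id-\Gamma_c)\in\cS_v'\subseteq\Sym_d$ for every $y\in\Sym_d$. Taking $y=\Id$ shows that $\Id-\Gamma_c$ is symmetric. It then commutes with every symmetric matrix, so it is a scalar, and this scalar is nonzero. Hence $\cS_v'=\Sym_d$, although $\cS_v'$ has at least one equation. So the condition holds only on a null set of $y_c$, and Fubini's theorem completes the proof.
\end{proof}

\section{Limits of identification}\label{sec:limits}

\subsection{Too few equations}

In this subsection all nodes have the same $d$ phases. Fix a tree that satisfies Assumption \ref{as:hidden}, and fix shunt types. The matrices \eqref{eq:Y} with $y_j\in\Sym_d$ and $s_j\in\cS_j$ form a real vector space $\mathcal V$. Those that satisfy Assumption \ref{as:passive} form a convex subset $\mathcal P$, which has nonempty interior in $\mathcal V$ by Definition \ref{def:type}.

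For $C\subseteq H$, let $e(C)$ be the number of lines with an end in $C$, and let $C^+$ consist of $C$ and its neighbors. Put
\[
\nu(C):=\max\left\{2d^2|C|-d(d-1)\,e(C),\ 2|C|\right\}-\sum_{j\in C^+}k_j .
\]

\begin{theorem}[Non-identifiability]\label{thm:lower}
If $\nu(C)>0$ for some $C\subseteq H$, then almost every $Y\in\mathcal P$ lies on a smooth manifold in $\mathcal P$, of real dimension at least $\nu(C)$, on which the Kron reduction is constant.
\end{theorem}

\begin{proof}
Let $Y$ be an interior point of $\mathcal P$, and let $U=\diag(U_j)$ with $U_j=0$ for $j\notin C$. For small $\epsilon$, the matrix $\Id+\epsilon U$ is a gauge. So the derivative of the Kron reduction at $Y$ vanishes in the direction
\[
\dot Y:=U\T Y+YU .
\]
The map $U\mapsto\dot Y$ is injective. Indeed $\dot Y[j,p(j)]=-U_j\T y_j-y_jU_{p(j)}$ and $U_0=0$, so $\dot Y=0$ gives $U_j=0$ from the root downward.

The matrix $\dot Y$ is symmetric, and its off-diagonal blocks vanish outside the lines of $G$. It lies in $\mathcal V$ if two groups of conditions hold. First, the blocks $\dot Y[j,p(j)]$ must be symmetric. This amounts to $d(d-1)$ real equations for each of $e(C)$ lines. Second, the block row sums, which are then symmetric, must lie in the $\cS_j$. This amounts to $k_j$ real equations for each $j\in C^+$.

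There are $2d^2|C|$ real unknowns in $U$. If we restrict the $U_j$ to scalar matrices, there are $2|C|$ unknowns and the first group holds automatically. Hence the derivative of the Kron reduction, restricted to $\mathcal V$, has a kernel of dimension at least $\nu(C)$ at every interior point of $\mathcal P$.

The Kron reduction is real analytic on the interior of $\mathcal P$, which is connected. Its derivative therefore has constant rank on an open subset of full measure. There the constant rank theorem gives the required manifold. The boundary of the convex set $\mathcal P$ has measure zero.
\end{proof}

\begin{corollary}[Sharp thresholds]\label{cor:sharp}
Almost every $Y\in\mathcal P$ shares its Kron reduction with a continuum of other members of $\mathcal P$ in each of the following cases.
\begin{enumerate}
\item Every $k_j\le d-1$, and the tree contains a connected set of $n>(d-1)(d+2)/2$ hidden nodes of degree 3. For $d=3$ this means $n\ge6$.
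\item Every $k_j=0$, and there is a hidden node.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case let $C$ be the connected set. Then $e(C)=2n+1$ and $|C^+|=2n+2$, so
\[
\nu(C)\ \ge\ 2d^2n-d(d-1)(2n+1)-(d-1)(2n+2)\ =\ 2n-(d-1)(d+2)\ >\ 0 .
\]
In the second case $\nu(\{h\})\ge2$ for any hidden node $h$.
\end{proof}

Combined with Theorem \ref{thm:generic}, this settles the least number of equations per node that gives generic identification on all $d$-phase trees satisfying Assumption \ref{as:hidden}. That number is $d$. If there are hidden nodes and all of them have degree at least 4, it is 1.

\subsection{Uniform lines}

Condition \eqref{eq:trans} fails if all full children of $h$ have the same nonzero shunt type and their lines differ only in length. We do not claim that every failure of \eqref{eq:trans} destroys uniqueness. The next example shows that some condition on the lines is needed.

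\begin{example}[Two uniform networks with the same $\bar Y$]\label{ex:uniform}
Take a three-phase star with a hidden center and three measured leaves, one of which is the root. Consider two sets of parameters.
\begin{center}
\begin{tabular}{lccc}
\toprule
& each line & each leaf shunt & center shunt\\
\midrule
first network & $\Id$ & $0$ & $\tfrac32\ii\,\Id$\\
second network & $(1-\ii)\Id$ & $\ii\,\Id$ & $-3\ii\,\Id$\\
\bottomrule
\end{tabular}
\end{center}
Both networks have uniform lines and lossless shunts, and both satisfy Assumptions \ref{as:passive} and \ref{as:hidden}. The diagonal block at each leaf is $\Id$ in both. The central blocks are $(3+\frac32\ii)\Id$ and $(3-6\ii)\Id$, and $3-6\ii=(1-\ii)^2(3+\frac32\ii)$. So the two admittance matrices differ by the gauge $(1-\ii)\Id$ at the center, and their Kron reductions agree.
\qed
\end{example}

\subsection{Appendix: two matrix facts}\label{sec:appendix}

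\noindent\emph{Quotient formula} \cite[Section 0.8.5]{HJ}.
Let $A\subset B\subseteq N$ and $D=B\setminus A$. Suppose that $Y[N\setminus A,N\setminus A]$ and $Y[N\setminus B,N\setminus B]$ are nonsingular, an empty matrix having determinant 1. Then $Y^B[D,D]$ is the Schur complement of the second of these matrices in the first. Its determinant is the quotient of their determinants, so it is nonsingular. Eliminating $N\setminus B$ and then $D$ gives the same result as eliminating $N\setminus A$. This is \eqref{eq:quotient}.

\smallskip\noindent\emph{Frobenius' factorization} \cite{Bosch}.
Every complex square matrix is a product of two complex symmetric matrices. If the matrix is nonsingular, so are both factors.

\begin{thebibliography}{99}

\bibitem{Low} S. H. Low. Reverse Kron reduction of multi-phase radial network. arXiv:2403.17391, 2024.

\bibitem{Yuan} Y. Yuan, S. H. Low, O. Ardakanian, and C. J. Tomlin. Inverse power flow problem. \emph{IEEE Trans. Control of Network Systems}, 10(1), 2023.

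\bibitem{GR} H. Gernandt and J. Rohleder. A Calder\'on type inverse problem for tree graphs. arXiv:2002.03670, 2020.

\bibitem{DB} F. D\"orfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. \emph{IEEE Trans. Circuits and Systems I}, 60(1), 2013.

\bibitem{Choi} M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. \emph{J. Machine Learning Research}, 12, 2011.

\bibitem{Park} S. Park, D. Deka, S. Backhaus, and M. Chertkov. Learning with end-users in distribution grids: topology and parameter estimation. arXiv:1803.04812, 2018.

\bibitem{Moffat} K. Moffat, M. Bariya, and A. von Meier. Unsupervised impedance and topology estimation of distribution networks---limitations and tools. \emph{IEEE Trans. Smart Grid}, 11(1), 2020.

\bibitem{Li} H. Li, Y. Weng, Y. Liao, B. Keel, and K. E. Brown. Distribution grid impedance \& topology estimation with limited or no micro-PMUs. \emph{Int. J. Electrical Power and Energy Systems}, 129, 2021.

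\bibitem{Fang} L. Fang, A. B. Pengwah, L. L. H. Andrew, R. Razzaghi, and M. A. Mu\~noz. Three-phase voltage sensitivity estimation and its application to topology identification in low-voltage distribution networks. \emph{Int. J. Electrical Power and Energy Systems}, 158:109949, 2024.

\bibitem{BBG} R. Balaji, R. B. Bapat, and S. Goel. On resistance matrices of weighted balanced digraphs. arXiv:2111.02051, 2021.

\bibitem{BG} M. Bazrafshan and N. Gatsis. Comprehensive modeling of three-phase distribution systems via the bus admittance matrix. arXiv:1705.06782, 2017.

\bibitem{KP} A. M. Kettner and M. Paolone. On the properties of the compound nodal admittance matrix of polyphase power systems. arXiv:1712.08764, 2017.

\bibitem{Ardakanian} O. Ardakanian, V. W. S. Wong, R. Dobbe, S. H. Low, A. von Meier, C. Tomlin, and Y. Yuan. On identification of distribution grids. arXiv:1711.01526, 2017.

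\bibitem{Bariya} M. Bariya, D. Deka, and A. von Meier. Guaranteed phase \& topology identification in three phase distribution grids. arXiv:2008.01255, 2020.

\bibitem{Rin} N. Rin, I. Shames, I. R. Petersen, and E. L. Ratnam. Data requirements for electric grid topology and admittance estimation. arXiv:2605.00404, 2026.

\bibitem{GV} F. Guevara Vasquez, T. G. Draper, J. C.-L. Tse, T. E. Wallengren, and K. Zheng. Matrix valued inverse problems on graphs with application to elastodynamic networks. arXiv:1806.07046, 2018.

\bibitem{PT} J. Pearl and M. Tarsi. Structuring causal trees. \emph{J. Complexity}, 2(1), 1986.

\bibitem{Anand} A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song, and T. Zhang. Spectral methods for learning multivariate latent tree structure. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{AL} S. R. Arridge and W. R. B. Lionheart. Nonuniqueness in diffusion-based optical tomography. \emph{Optics Letters}, 23(11), 1998.

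\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}, second edition. Cambridge University Press, 2013.

\bibitem{Bosch} A. J. Bosch. The factorization of a square matrix into two symmetric matrices. \emph{American Mathematical Monthly}, 93(6), 1986.

\end{thebibliography}

\end{document}
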